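# AN OBSTRUCTION TO CONTINUOUS GRADIENT PROJECTION IN CONVEX PROGRAMMING, AND A REMEDY

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth convex programs with a compact feasible set and independent active gradients. Tanabe's gradient projection flow with squared slack variables, started at an interior point, solves all of them in dimension at most three, but can fail in every higher dimension. We then consider all smooth systems $dx/dt=V(x,\nabla f(x))$ that keep active constraints active and, for small gradients, ascend at least a fixed fraction as fast as his. In dimension at least six, for generic strongly concave constraints, one of these systems solves all strictly concave problems from all interior points if and only if the feasible set has no corner. If it has a corner, each system misses the maximum of some strongly concave objective from an open set of initial points. A deflection of Herskovits type removes the defect: a feasible iteration with a small constant step reaches accuracy $\varepsilon$ in $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ steps.

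## 1. Introduction

We consider the problem of maximizing a smooth concave function $f$ of $n$ variables under smooth concave inequalities $g_j\ge0$, $j=1,\dots,m$. Throughout, the feasible set is compact and the active gradients are linearly independent.

Tanabe [18] turned the inequalities into equalities by squared slack variables and followed the gradient of $f$ on the resulting manifold. This gives a smooth form of Rosen's method [17]; see also [6]. He expected, without proof, that the method finds the maximum of every convex program [18, §4].

For the continuous system, known theory covers two cases. With linear constraints it is a Hessian gradient system of the kind treated in [2]. With analytic data its trajectories converge [14], and the limit of an interior trajectory is then optimal. In general every non-optimal critical point is a strict saddle [5], [13]. This does not prevent a trajectory from approaching a continuum of such points.

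We settle the question for Tanabe's system and for a large class containing it. Call a smooth system $dx/dt=V(x,\nabla f(x))$ *regular* if it keeps active constraints active and, for small gradients, ascends at least a fixed fraction as fast as Tanabe's. It need not be linear in $\nabla f$ or come from a metric. Our results are as follows.

1) From interior points, Tanabe's system solves every convex program with $n\le3$ (Theorem 3). For every $n\ge4$ it can fail from an open set of initial points, with only two constraints (Example 1).

2) For $n\ge6$ and generic strongly concave constraints, *every* regular system fails in this way on some strongly concave objective, as soon as two constraints are active at a common point (Theorem 7). This is the main result. The same holds for an explicit intersection of three ellipsoids (Example 2).

3) For two analytic strongly concave constraints whose common face is connected and satisfies a signature condition, a projective invariant decides exactly whether some regular system solves all strictly concave problems (Theorem 8).

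4) An inward correction, computed from the same matrix as Tanabe's direction, gives a feasible algorithm that needs $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ steps on every $C^2$ convex program (Theorem 9).

In the example of Bolte and Pauwels [4] for Hessian metrics, the trajectory has no limit but the objective values still tend to the optimum. In our examples the values do not.

Several ingredients are borrowed. They are the spiralling gradient trajectory [15], the logarithmic Lyapunov functions of population dynamics [11], convergence when the kernel has dimension one [9], the gluing of convex functions [8], and the triple ratio [7]. The inward correction is due to Herskovits [10].

## 2. The Statement of the Problem

Let $f$ and the $g_j$ be defined on a closed ball $D\subset R^n$, and let $C=\{x\in D;\ g_j(x)\ge0\text{ for all }j\}$.

**Assumption.**

1) $C$ is nonempty and lies in the interior of $D$.
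2) At each point of $C$ the gradients of the active constraints are linearly independent.

Except in §4, all data are $C^\infty$ and the $g_j$ are concave. A function is *strongly concave* if its Hessian is negative definite on $D$. A point of $C$ is *interior* if no constraint is active there, and a *corner* if at least two are.

Let $A(x)$ be the Jacobian matrix of $(g_1,\dots,g_m)$, and let $w_j(x)$ be positive smooth weights. For $x\in C$ and $p\in R^n$ put

$$M=AA^t+\operatorname{diag}(w_jg_j),\qquad \lambda=-M^{-1}Ap,\qquad \Psi(x,p)=p+A^t\lambda. \tag{1}$$

The matrix $M$ is positive definite by the Assumption. Direct calculation gives

$$\langle\nabla g_j,\Psi\rangle=-w_jg_j\lambda_j,\qquad \langle p,\Psi\rangle=|\Psi|^2+\sum w_jg_j\lambda_j^2=\min_{\mu\in R^m}\Big(|p+A^t\mu|^2+\sum w_jg_j\mu_j^2\Big). \tag{2}$$

When all $w_j=4$, the system

$$dx/dt=\Psi(x,\nabla f(x)) \tag{3}$$

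is the $x$-component of Tanabe's system on the manifold $\{g_j(x)=s_j^2\}$. Write $\sigma(x,p)=\langle p,\Psi\rangle$ for this choice of weights.

A *regular method* is a system

$$dx/dt=V(x,\nabla f(x)), \tag{4}$$

where $V$ is smooth on $C\times R^n$, does not depend on $f$, and satisfies

(R1) $\langle\nabla g_j(x),V(x,p)\rangle=0$ whenever $g_j(x)=0$;

(R2) $\langle p,V(x,p)\rangle\ge c\,\sigma(x,p)$ for $|p|\le1$, with a constant $c>0$.

The field $V$ may depend on the constraints in any way. By (2), the system (3) is regular for every choice of weights.

A method is *reliable* if, for every strictly concave $f$, every solution starting at an interior point converges to the maximal point. It *has a trap* if there are a strongly concave $f$ and a closed curve $\Gamma\subset C$ such that

- $f$ is constant on $\Gamma$ and smaller there than $\max_Cf$;
- $\Gamma$ is the positive limit set of every solution starting in some nonempty open set of interior points.

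Our problem is to decide when a reliable regular method exists.

A *face* $R$ is the manifold of all points of $C$ with a given active set. For $j$ active on $R$ and $x,x'\in R$, put

$$b_j(x,x')=\langle\nabla g_j(x),x'-x\rangle,\qquad Q_j(x)=-\nabla^2g_j(x).$$

Taylor's formula gives

$$b_j(x,x')=\tfrac12Q_j(x)[x'-x]+O(|x'-x|^3), \tag{5}$$

where brackets denote the quadratic form. If $g_j$ is strongly concave, then $b_j>0$ for $x\ne x'$. On a face where exactly two strongly concave constraints $g_1,g_2$ are active, define for distinct points

$$\rho(x,x')=\frac{b_2(x,x')}{b_1(x,x')},\qquad T(x,x',x'')=\frac{\rho(x,x')\rho(x',x'')\rho(x'',x)}{\rho(x',x)\rho(x'',x')\rho(x,x'')}. \tag{6}$$

Thus $T$ is the quotient of the triple ratios of the two hypersurfaces at the three points.

## 3. Theoretical Bases

**Proposition 1.** A regular method has the following properties.

1) If $p$ is a combination of the gradients active at $x$ and $|p|<1$, then $V(x,p)=0$. If $q$ is not such a combination, then $\langle q,\partial_pV(x,0)q\rangle>0$.

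2) We have $\langle\nabla g_j,V\rangle=g_jN_j$ with smooth functions $N_j(x,p)$. There are positive continuous functions $w_j$ on $C\cap\{g_j=0\}$ such that, for $j$ active at $x$,

$$N_j\Big(x,-\sum_{l\text{ active}}\mu_l\nabla g_l(x)\Big)=-w_j(x)\mu_j+O(|\mu|^2).$$

For the system (3) these $w_j$ are the weights.

*Proof.* For $p$ as in 1) and small $q$, (R1) and (R2) give $\langle q,V(x,p+q)\rangle\ge0$. Taking $q=-\tau V(x,p)$ with $\tau\downarrow0$ shows that $V(x,p)=0$. In particular $V(x,0)=0$, so (R2) implies

$$\langle q,\partial_pV(x,0)q\rangle\ge c\,\sigma(x,q).$$

The last expression in (2) now proves 1).

The active $g_j$ are part of a local coordinate system, so (R1) gives the smooth quotients $N_j$. Suppose $l\ne j$ are both active at $x$. For small $\tau$, part 1) gives $N_j(x',\tau\nabla g_l(x'))=0$ at nearby feasible points with $g_l=0<g_j$. By continuity the same holds at $x$.

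The expansion follows with $w_j=\partial_pN_j(x,0)\nabla g_j$. This is at least $c$ times the limit of $\sigma(x',\nabla g_j(x'))/g_j(x')$ as interior points $x'$ tend to $x$. By (1) and (2) that limit is $4$. The last assertion follows from (2). ∎

We first treat the cases in which gradient projection succeeds.

**Proposition 2.** Let $\Gamma$ be the positive limit set of a solution of (3) starting at an interior point. Then $\Gamma$ is compact and connected, $f$ is constant on it, and $\Psi=0$ and $g_j\lambda_j=0$ there. Moreover, the convex hull of the vectors

$$\hat\lambda(x)=(w_j(x)\lambda_j(x))_j,\qquad x\in\Gamma,$$

meets the closed nonnegative orthant.

*Proof.* The function $df/dt=\langle\nabla f,\Psi\rangle$ is nonnegative, integrable and uniformly continuous, so it tends to zero. With (2) this gives the first assertions, as in [18, Theorem 5].

If the last assertion fails, separation gives $a\ge0$ and $\delta>0$ with $\langle a,\hat\lambda\rangle\le-2\delta$ on $\Gamma$. By (2), the derivative of $\sum a_j\log g_j$ is then at least $\delta$ for large $t$. This is impossible, since the $g_j$ are bounded. ∎

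**Theorem 3.** Let $f$ be concave. Every limit point of a solution of (3) starting at an interior point is a maximal point in each of the following cases.

1) $C$ has no corner.
2) $n\le3$.
3) $m=2$, both constraints are strongly concave, $f$ is strictly concave, and $\phi=w_1/w_2$ satisfies

$$\phi(x)\rho(x,x')=\phi(x')\rho(x',x) \tag{7}$$

for all distinct corners $x,x'$.

Case 3) includes Tanabe's system on an intersection of two ellipsoids given by quadratic $g_1,g_2$.

*Proof.* Suppose that the value of $f$ on $\Gamma$ is not optimal. By the sufficiency of the Kuhn–Tucker conditions, every point of $\Gamma$ has a negative multiplier. By Proposition 2, $\Gamma$ is not a single point, and some $x\in\Gamma$ also has a positive multiplier. Thus $\lambda_i(x)>0>\lambda_j(x)$ for two active constraints, which settles 1).

In case 2), the set $\Gamma$ near $x$ lies in the manifold $\{g_i=g_j=0\}$, whose dimension is at most one. Being a nontrivial continuum, $\Gamma$ contains an arc of that manifold close to $x$. Let $\bar x$ be an inner point of the arc. Since $f$ is constant on the arc, near $\bar x$ in $C$ we have

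$$|f-f(\Gamma)|\le K(g_i+g_j)\le K'\langle\nabla f,\Psi\rangle .$$

Hence, while the solution is near $\bar x$,

$$|dx/dt|\le(df/dt)^{1/2}\le-2\sqrt{K'}\,\frac d{dt}\big(f(\Gamma)-f\big)^{1/2}.$$

A solution that comes close enough to $\bar x$ therefore stays nearby and has finite length. Then $\Gamma$ is a point, a contradiction.

In case 3), let $x,x'\in\Gamma$ be distinct corners. Strict concavity gives $\langle\nabla f(x),x'-x\rangle>0$, that is,

$$\hat\lambda_1(x)+\phi(x)\rho(x,x')\hat\lambda_2(x)<0.$$

By (7), $\hat\lambda(x')$ satisfies the same linear inequality. The segment joining the two vectors therefore misses the closed nonnegative quadrant. This is also true if one of the points is not a corner, since its vector is then nonpositive and nonzero.

If a triangle with vertices in $\hat\lambda(\Gamma)$ met the quadrant, moving in the direction $(1,1)$ would show that one of its sides does. So the convex hull misses the quadrant, contrary to Proposition 2.

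For quadratic constraints (5) has no remainder, so $\rho$ is symmetric. ∎

We turn to the construction of traps.

**Proposition 4.** Let $f_0$ be smooth near a compact set $\Gamma$, with negative definite Hessian on $\Gamma$. Suppose that

$$f_0(x')<f_0(x)+\langle\nabla f_0(x),x'-x\rangle$$

for distinct $x,x'\in\Gamma$. Then some smooth strongly concave function on $R^n$ agrees with $f_0$ near $\Gamma$.

*Proof.* There are a compact neighbourhood $U$ of $\Gamma$ and $\eta>0$ such that

$$f_0(x')\le f_0(x)+\langle\nabla f_0(x),x'-x\rangle-\eta|x'-x|^2\qquad(x,x'\in U).$$

For close pairs this follows from the Hessian, and for the others from compactness. Let $f_1(x')$ be the minimum of the right-hand side over $x\in U$. Then $f_1+\eta|\cdot|^2$ is concave, and $f_1=f_0$ on $U$.

Let $f_2$ be a mollification of $f_1$, and let $\chi$ be a cutoff supported inside $U$ and equal to one near $\Gamma$. The Hessian of $f_2$ is at most $-2\eta I$. For a fine mollification, $\chi(f_0-f_2)$ is small in $C^2$. So $f_2+\chi(f_0-f_2)$ is the required function. ∎

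Let $R$ be a face whose active constraints $g_1,\dots,g_k$ are strongly concave. A *band* is a smooth embedded closed curve $\Gamma\subset R$ with a smooth vector field $\xi$ along it, tangent to $R$ and nowhere tangent to $\Gamma$. Let $\Pi_x$ be the plane spanned by $T_x\Gamma$ and $\xi(x)$. We call $\lambda\in R^k$ *admissible* at $x\in\Gamma$ if

$$\sum\lambda_jb_j(x,x')<0\ \text{ for }x'\in\Gamma\setminus\{x\},\qquad \sum\lambda_jQ_j(x)\text{ is negative definite on }\Pi_x. \tag{8}$$

**Theorem 5.** Let a regular method and a band be given. Suppose that $\lambda^1,\dots,\lambda^q$ are admissible at distinct points $x_1,\dots,x_q\in\Gamma$, and that

$$\sum_{l=1}^qw_j(x_l)\lambda^l_j>0\qquad(j=1,\dots,k). \tag{9}$$

Then the method has a trap with curve $\Gamma$.

*Proof.* We make the solution spiral towards $\Gamma$ and spend most of its time near the points $x_l$. At every moment some constraint repels it, but by (9) each constraint attracts it on average.

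*The multipliers.* By (5), $b_j(x,x')/|x-x'|^2$ extends continuously to $\Gamma\times\Gamma$. So $\lambda^l$ is admissible at all points of $\Gamma$ near $x_l$. The admissible vectors at any point form a convex cone containing $(-1,\dots,-1)$. A partition of unity therefore gives a smooth admissible field $\lambda(x)$ on $\Gamma$ with $\lambda(x_l)=\lambda^l$. Extend it smoothly to a neighbourhood, and put

$$p(x)=-\sum\lambda_j(x)\nabla g_j(x),\qquad \kappa_j(x)=-N_j(x,p(x)).$$

Let $y(x)$ be a smooth retraction of a neighbourhood of $\Gamma$ into $R$. By (R1), the map $W=\partial_pV(y,p(y))\,Dy^t$ sends $T_y^*R$ into $T_yR$.

Multiply $\lambda$ by a small positive constant. Proposition 1 then gives $V(y,p(y))=0$ and $\langle\omega,W\omega\rangle>0$ for $\omega\ne0$, at points of $R$ near $\Gamma$. It also gives $\sum_l\kappa_j(x_l)>0$ for each $j\le k$.

We look for an objective of the form

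$$f_0(x)=h(y(x))-\sum_{j\le k}\lambda_j(x)g_j(x)-K\sum_{j\le k}g_j(x)^2 .$$

On $R$ its gradient is $p+Dy^t\,dh$. Along solutions near $\Gamma$, therefore,

$$dy/dt=W\,dh+O\Big(|dh|^2+\sum_{j\le k}g_j\Big). \tag{10}$$

*The coordinates.* Put $B(a,b)=\langle W^{-1}a,b\rangle$. This bilinear form is positive, though possibly not symmetric. Choose an annulus $\Sigma\subset R$ containing $\Gamma$ and tangent to the planes $\Pi_x$. Give it coordinates $(\theta,r)$, with $\theta$ taken modulo some $L>0$, such that $\Gamma=\{r=0\}$ and

$$B(\partial_\theta,\partial_\theta)=B(\partial_r,\partial_r)=1,\qquad B(\partial_\theta,\partial_r)=0\quad\text{on }\Gamma. \tag{11}$$

The spaces $\{b;\ B(a,b)=0\text{ for all }a\in T\Sigma\}$ are complementary to $T\Sigma$ in $TR$. Take a tubular neighbourhood of $\Sigma$ in $R$ with fibres tangent to them. Let $\pi$ be its projection and $\zeta$ a Euclidean fibre norm; if $\dim R=2$, then $\zeta=0$.

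For any function $h_0$ on $\Sigma$, the vector $a=W\,d(h_0\circ\pi)$ at a point of $\Sigma$ is then tangent to $\Sigma$. It is determined by

$$B(a,b)=dh_0(b)\qquad(b\in T\Sigma). \tag{12}$$

*The spiral.* Regard $\kappa_j$ on $\Gamma$ as a periodic function of $\theta$. Choose a smooth periodic density $\alpha>0$, concentrated equally near the $x_l$, so that $\int_0^L\kappa_j\alpha>0$ for all $j\le k$. For small $\delta,\epsilon>0$, the function $v(s)=e^{-\epsilon s}/\alpha(s)$ satisfies

$$\int_s^{s+L}\frac{\kappa_j-2\delta}{v}\,ds'\ge0\qquad\text{for all }s. \tag{13}$$

Consider the strip

$$\theta=s\bmod L,\qquad r=s^{-1}+u,\qquad |u|\le3s^{-3},\qquad s\ge s_1 .$$

For large $s_1$ it is embedded in $\Sigma$, because successive turns are about $Ls^{-2}$ apart. On it put

$$h_0=-\chi(s^3u)\Big(\int_s^\infty v\,ds'+\tfrac12v(s)s^{5/2}u^2\Big),$$

where $\chi$ is smooth, equals one on $[-2,2]$ and is supported in $(-3,3)$. Cut $h_0$ off near $s=s_1$ and extend it by zero. Each derivative of $h_0$ is bounded by a power of $s$ times $e^{-\epsilon s}$. Hence $h_0$ is smooth on $\Sigma$ and vanishes to infinite order on $\Gamma$. Put $h=h_0\circ\pi-K\zeta^2$.

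*Concavity.* On $\Gamma$ we have $f_0=0$ and $\nabla f_0=p$. The first condition in (8) is therefore the inequality required in Proposition 4.

Let $c$ be a curve in $\Sigma$ through $x\in\Gamma$. Differentiating $f_0\circ c=h_0\circ c$ and $g_j\circ c=0$ twice at $x$ gives

$$\nabla^2f_0(x)[c']=\sum\lambda_j\langle\nabla g_j,c''\rangle=\sum\lambda_jQ_j(x)[c'].$$

So the Hessian of $f_0$ is negative definite on $\Pi_x$. The Hessian of $\zeta^2+\sum_{j\le k}g_j^2$ at $x$ is positive semidefinite with kernel $\Pi_x$. For large $K$, the Hessian of $f_0$ is thus negative definite on $R^n$ at every point of $\Gamma$.

Proposition 4 gives a strongly concave $f$ equal to $f_0$ near $\Gamma$. It vanishes on $\Gamma$ and is positive at the midpoint of any chord of $\Gamma$. Hence $\max_Cf>0$.

*The solutions.* Let $(s,u)$ denote the coordinates of $\pi(y(x))$, and consider the region

$$s\ge s_0,\qquad |u|\le s^{-3},\qquad \zeta\le v/s,\qquad 0<g_j\le v^2\quad(j\le k). \tag{14}$$

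For large $s_0$ it consists of interior points at which $f=f_0$. The $O$-constants below do not depend on $s_0$. In this region

$$\partial_\theta h_0=v\,(1+O(s^{-5/2})),\qquad \partial_rh_0=-vs^{5/2}u,\qquad |dh|=O(v).$$

By (10), the velocity of $\pi(y)$ differs by $O(v/s)$ from the vector $a$ in (12). The relations (11) hold up to $O(1/s)$. Taking $b=\partial_r$ and then $b=\partial_\theta$ in (12), we obtain

$$ds/dt=v\,(1+O(s^{-1/2})),\qquad du/dt=-vs^{5/2}u+O(v/s). \tag{15}$$

Thus $s$ increases, and no solution leaves (14) through $|u|=s^{-3}$.

Next, $W\,d(h_0\circ\pi)$ is tangent to $\Sigma$ along $\Sigma$, so (10) gives

$$d\zeta^2/dt\le-c_1\zeta^2+O(\zeta^2v+\zeta v^2),\qquad c_1>0 .$$

Where $\zeta=v/s$, the logarithmic derivative of $\zeta$ is at most $-c_1/2+O(sv)$, while that of $v/s$ is $O(v)$. So no solution leaves through this boundary either.

Finally, $d\log g_j/dt=N_j(x,\nabla f)=-\kappa_j(s)+O(1/s)$. For large $s_0$, (15) gives

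$$d\log g_j/ds\le(\delta-\kappa_j)/v.$$

Suppose that $s_0<s(0)<s_0+1$. Divide $[s(0),s]$ into full periods, counted from the right end, and apply (13). This yields

$$g_j(x(t))\le K(s_0)\,g_j(x(0))\exp\Big(-\delta\int_{s(0)}^{s}\frac{ds'}{v}\Big).$$

The right-hand side decays doubly exponentially in $s$, so it stays below $v^2$ if $g_j(x(0))$ is small enough.

Hence an open set of solutions stays in (14) for all time. For these, $s\to\infty$ by (15), and the limit set is $\Gamma$. ∎

The objective just constructed is not analytic, but it can be approximated on $D$ by polynomials, together with any fixed number of derivatives. Solutions depend continuously on $f$ over finite times. A method with a trap therefore has no convergence rate, even for polynomial objectives, that depends only on the initial point, the modulus of strong concavity and finitely many derivative bounds.

We now find a condition on the constraints alone that implies (9) for every method. Let $R$ be a face on which exactly two strongly concave constraints $g_1,g_2$ are active. The *signature condition* is the following.

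(S) For some $x_0\in R$ and some number $c$, the form $Q_2(x_0)-cQ_1(x_0)$ has at least two positive and two negative eigenvalues on $T_{x_0}R$.

**Proposition 6.** Under (S) there is a nonempty open set $\mathcal O$ of triples of distinct points of $R$ with the following property. If $T\ne1$ at some triple in $\mathcal O$, then every regular method has a trap.

*Proof.* Let $X(a)$ be a chart of $R$ with $X(0)=x_0$. The function

$$\tilde\rho(a,t,v)=\rho(X(a),X(a+tv)),\qquad v\neq0,$$

extends smoothly across $t=0$, since both $b_j$ vanish there to exactly second order. By (5), $\tilde\rho(0,0,v)=Q_2[v]/Q_1[v]$.

By (S) there is $v_0$ at which this quotient equals $c$ and has nonzero gradient. Choose a short vector $e$ such that the quotient has positive derivative along $v_0+\tau e$ for $|\tau|\le1$. Then there is a neighbourhood $\mathcal U$ of $(0,0,v_0)$ such that, for $(a,t,v)\in\mathcal U$, both functions

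$$\tilde\rho\big(a,\,ts,\,v+(1-s)e\big),\qquad \tilde\rho\big(a+tv,\,-t(1-s),\,v-se\big) \tag{16}$$

have negative derivative in $s\in[0,1]$.

Call the ordered pair $x=X(a)$, $x'=X(a+tv)$ *linked* if $(a,t,v)\in\mathcal U$ and $t\ne0$. We take $\mathcal U$ so small that (S) also holds at $x$ with the number $\rho(x,x')$, and at $x'$ with the number $\rho(x',x)$.

Let $\mathcal O$ be the open set of triples all six of whose ordered pairs are linked. It contains $(X(0),X(tv_0),X(2tv_0))$ for small $t>0$.

Let a regular method be given, and put $\phi=w_1/w_2$. If (7) held for all pairs of a triple, multiplying these equations would give $T=1$. So if $T\ne1$ somewhere on $\mathcal O$, some linked pair satisfies

$$\phi(x)\rho(x,x')>\phi(x')\rho(x',x).$$

Choose $c_1$ slightly below $\rho(x,x')$ and $c_2$ slightly above $\rho(x',x)$, so that $\phi(x)c_1>\phi(x')c_2$. For a suitable $\beta>0$, the vectors

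$$\lambda^1=\beta(c_1,-1)\ \text{ at }x,\qquad \lambda^2=(-c_2,1)\ \text{ at }x'$$

satisfy (9). It remains to find a band on which they are admissible.

Put $\ell_1=\sum\lambda_j^1b_j(x,\cdot)$ and $\ell_2=\sum\lambda_j^2b_j(x',\cdot)$. Join $x$ to $x'$ by the arc

$$\gamma(s)=X\big(a+tsv+ts(1-s)e\big).$$

The functions (16) are $\rho(x,\gamma(s))$ and $\rho(x',\gamma(s))$. Since they decrease, the first exceeds $c_1$ and the second is below $c_2$ on all of $[0,1]$. Thus $\ell_1<0$ on the arc except at $x$, and $\ell_2<0$ on it except at $x'$.

The value of the first function at $s=0$ shows that $\sum\lambda_j^1Q_j(x)$ is negative on $\gamma'(0)$. This form has at least two negative eigenvalues on $T_xR$, so it is negative definite on a plane containing $\gamma'(0)$. Take a small disc in $R$, centred at $x$, tangent to that plane and containing the beginning of the arc. Do the same at $x'$.

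Both punctured discs are connected. They therefore lie in the component of the open set $\{\ell_1<0,\ \ell_2<0\}\subset R$ that contains the open arc. Draw a short arc through the centre of each disc, and join the ends of these arcs within that component to form a smooth closed curve $\Gamma$.

Since $\dim R\ge4$, general position makes $\Gamma$ embedded. The normal bundle of $\Gamma$ in $R$ has rank at least two, so we can choose $\xi$ for which $\Pi_x$ and $\Pi_{x'}$ are the two chosen planes. Now (8) holds at both points, and Theorem 5 applies. ∎

Let $\mathcal G$ be the set of $m$-tuples of strongly concave functions satisfying the Assumption. It is open in $C^\infty(D)^m$.

**Theorem 7.** Let $n\ge6$. For all constraints in an open dense subset of $\mathcal G$, the following alternative holds.

1) If $C$ has no corner, Tanabe's method is reliable.
2) If $C$ has a corner, every regular method has a trap.

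*Proof.* Having no corner is an open condition, and Theorem 3 gives 1).

Suppose that $C$ has a corner. By the Assumption there is a point $x_0$ where exactly two constraints, say $g_1,g_2$, are active. Add to $g_2$ a small quadratic form in $x-x_0$ so that the eigenvalues of $Q_2$ relative to $Q_1$ on $T_{x_0}R$ become distinct. There are $n-2\ge4$ of them, so (S) holds with $c$ between the second and the third.

Choose $(x,x',x'')\in\mathcal O$. The chart $X$ can be taken to depend continuously on the constraints, and the conditions on $\mathcal U$ are strict inequalities which we may require on its compact closure. Hence, under small changes of the constraints, triples of the new face near $(x,x',x'')$ belong to the new $\mathcal O$. In particular, the existence of such a triple with $T\ne1$ is an open condition.

Suppose that $T(x,x',x'')=1$. The three points are not collinear, since $g_1$ is strongly concave. Add to $g_2$ a small function supported near $x$, vanishing at $x$, and with gradient there orthogonal to $x''-x$ but not to $x'-x$. The three points remain on the face, and exactly one factor in (6) changes. Then $T\ne1$, and Proposition 6 gives 2). ∎

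For two analytic constraints the exceptional case can be identified.

**Theorem 8.** Let $m=2$, and let $g_1,g_2$ be analytic and strongly concave. Suppose that $R=\{g_1=g_2=0\}$ is connected and satisfies (S). If $T\equiv1$ on $R$, some regular method is reliable. Otherwise every regular method has a trap.

*Proof.* After clearing denominators, $T=1$ is an analytic equation on the connected manifold $R\times R\times R$. If it does not hold identically, it fails somewhere on $\mathcal O$, and Proposition 6 applies.

Let $T\equiv1$. For $o\in R$ put $\phi_o(x)=\rho(o,x)/\rho(x,o)$. This function is smooth and positive off $o$, and $T(o,x,x')=1$ says that it satisfies (7). Any two such functions are therefore proportional, so $\phi_o$ extends smoothly across $o$. Extend it to a positive smooth function $w_1$ on $C$, and put $w_2=1$. By Theorem 3, the system (3) with these weights is reliable. ∎

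## 4. Computational Algorithm

We now keep smoothness and (R2) but give up (R1). In this section $f$ and the $g_j$ need only be $C^2$, and they are concave only where this is stated.

Let $M,\lambda,\Psi,\sigma$ be Tanabe's quantities, with $w_j=4$ and $p=\nabla f(x)$. Writing $\mathbf 1=(1,\dots,1)^t$, put

$$\beta=\frac{\sigma}{1+(\sum\lambda_j)^2},\qquad \mu=\lambda+\beta M^{-1}\mathbf 1,\qquad d(x)=\nabla f+A^t\mu .$$

The algorithm is

$$x^{i+1}=x^i+h\,d(x^i). \tag{17}$$

Each step solves two linear systems with the matrix $M$. The direction is a rational function of $\nabla f$, $g$ and $A$. There is no line search, sign test or restoration step.

This is a fixed-weight form of Herskovits's deflected direction [10]. The analysis of such methods in [16] obtains Kuhn–Tucker points under an isolation hypothesis on the stationary points. Other methods avoid false stationary points by using positive parts [12] or by solving inequality constrained subproblems [1], [3]. We need none of these, because of the invariant inequality (20) below.

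**Theorem 9.** There are $h_0,K>0$, depending only on $f$ and the constraints, such that the following hold for $0<h\le h_0$ and every interior point $x^0$.

1) All iterates are interior, $f(x^i)$ is nondecreasing, and every limit point is a Kuhn–Tucker point.

2) Let $f$ and the $g_j$ be concave, and put $\gamma=\min(1,g_1(x^0),\dots,g_m(x^0))$. For every $\varepsilon>0$, the number of iterates with $\max_Cf-f(x^i)>\varepsilon$ is at most

$$\frac K{h\varepsilon}\log^2\Big(2+\frac1{\varepsilon\gamma}\Big).$$

3) If in addition $f$ is strongly concave and all active multipliers at the maximal point are positive, then $\max_Cf-f(x^i)$ tends to zero geometrically.

*Proof.* Constants $K$ may change from line to line, but do not depend on $h$ or $x^0$. On $C$ the function $\mu$ is bounded and Lipschitz. By (1) and (2),

$$\langle\nabla f,d\rangle=\sigma-\beta\sum\lambda_j\ge\sigma/2,\qquad \langle\nabla g_j,d\rangle=\beta-4g_j\mu_j,$$

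$$\sigma/K\le\beta\le\sigma,\qquad |d|^2+\sum g_j\mu_j^2\le K\sigma. \tag{18}$$

Take $h_0\le1$ so small that the steps stay in $D$ and $h|\mu_j|\le1/8$. The Taylor remainders of a step are $O(h^2\sigma)$. After decreasing $h_0$ we therefore have, with a prime denoting values at the next iterate,

$$f'\ge f+h\sigma/4,\qquad g_j'\ge(1-4h\mu_j)g_j+h\beta/2. \tag{19}$$

So the iterates are interior and $\sigma(x^i)\to0$.

Put $\nu_j=\max(0,-\mu_j)$. We claim that, with $\theta=\gamma/K$ and $K$ large,

$$g_j\ge\theta\nu_j^3\quad\text{at every iterate}. \tag{20}$$

This holds at $x^0$. From $\nu_j'\le\nu_j+Kh|d|$, Young's inequality and (18),

$$(\nu_j')^3\le\nu_j^3+h\nu_j^4+Kh\beta .$$

If (20) holds at the current iterate, (19) gives, for either sign of $\mu_j$,

$$g_j'\ge\theta\nu_j^3+4h\theta\nu_j^4+h\beta/2.$$

The claim follows by induction once $\theta K\le1/2$.

At a limit point $\sigma=0$, so $d=0$ and $g_j\mu_j=0$. Then (20) forces $\mu_j\ge0$. This proves 1).

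For 2), let $x^*$ be a maximal point and put $E=f(x^*)-f(x)$. The functions

$$a_j(x)=g_j(x)+\langle\nabla g_j(x),x^*-x\rangle$$

are Lipschitz, and they are nonnegative by concavity. Since $\nabla f=d-A^t\mu$, (18) gives

$$E\le\langle\nabla f,x^*-x\rangle=\langle d,x^*-x\rangle+\sum\mu_jg_j-\sum\mu_ja_j\le K\sqrt\sigma-\sum\mu_ja_j. \tag{21}$$

For $\delta>0$ put $u_j=\log\max(g_j,\theta\delta^3)$. We have

$$\log(1-4h\mu_j)\le u_j'-u_j+4h\delta .$$

Indeed, if $g_j\ge\theta\delta^3$, this follows from (19). Otherwise $u_j'\ge u_j$, and $\nu_j\le\delta$ by (20).

The function $\omega(z)=-4z/\log(1-4z)$ is smooth and positive for $|z|\le1/8$. Hence $c_j=\frac14a_j\,\omega(h\mu_j)$ is nonnegative, bounded and Lipschitz, uniformly in $h$. Now (21) becomes

$$hE\le Kh\sqrt\sigma+Kh\delta+\sum_jc_j\,(u_j'-u_j). \tag{22}$$

Consider $N\ge1$ consecutive iterates with $\varepsilon/2<E\le\varepsilon$, and put $\tau=Nh$. By (19) and the Schwarz inequality, as in [18, Corollary 6],

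$$\sum h\sqrt\sigma\le2\sqrt{\tau\varepsilon}.$$

By (18), the length of this part of the path is at most $K\sqrt{\tau\varepsilon}$.

Choose $\delta$ so that $K\delta=\varepsilon/4$ in (22). Then $|u_j|\le K\Lambda$, where $\Lambda=\log(2+1/(\varepsilon\gamma))$. Sum (22) over the $N$ iterates, and sum its last term by parts. This gives

$$\tau\varepsilon/4\le K\Lambda\,(1+\sqrt{\tau\varepsilon}),$$

so $\tau\le K\Lambda^2/\varepsilon$. Applying this bound with $2\varepsilon,4\varepsilon,\dots$ in place of $\varepsilon$ and adding proves 2).

In case 3) we have $x^i\to x^*$. For some $\alpha>0$,

$$E\le\langle\Psi,x^*-x\rangle-\sum\lambda_j\langle\nabla g_j,x^*-x\rangle-\alpha|x-x^*|^2 .$$

If $j$ is active at $x^*$, then $\lambda_j$ has a positive lower bound near $x^*$, and the $j$-th term is at most $\lambda_jg_j\le K\sigma$. If $j$ is inactive, then $|\lambda_j|\le K\sqrt\sigma$ near $x^*$. Completing the square gives $E\le K\sigma$ there. By (19), eventually $E'\le(1-h/K)E$. ∎

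Letting $h\to0$ shows that the system $dx/dt=d(x)$ reaches accuracy $\varepsilon$ on a convex program within time $K\varepsilon^{-1}\log^2(2+1/(\varepsilon\gamma))$.

## 5. Examples

In both examples $D$ is the ball $|x|\le2$.

**Example 1.** Let $n\ge4$ and $x=(y,u_1,u_2)$ with $y\in R^{n-2}$. Put

$$g_1=u_1-|x|^2,\qquad g_2=(1+y_1/10)(u_2-|x|^2).$$

Both functions are strongly concave on $D$, and $C$ is the intersection of two balls whose boundaries meet transversally. On the common face,

$$b_1(x,x')=|x-x'|^2,\qquad b_2(x,x')=(1+y_1/10)|x-x'|^2 .$$

So $\lambda$ is admissible at $x$ exactly when $\lambda_1+(1+y_1/10)\lambda_2<0$.

Let $\Gamma$ be the circle $u_1=u_2=1/4$, $y_1^2+y_2^2=1/8$, with any remaining coordinates zero. Let $\xi=\partial_{u_1}+\partial_{u_2}$. The vector $(31/30,-1)$ is admissible where $y_1=1/\sqrt8$, and $(-1,31/30)$ is admissible where $y_1=-1/\sqrt8$. Their sum is positive, so Tanabe's method has a trap by Theorem 5.

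Thus the bound $n\le3$ in Theorem 3 is sharp. If the factor $1+y_1/10$ is deleted, the feasible set does not change, but the method becomes reliable by case 3) of that theorem.

**Example 2.** Let $x=(z,u)\in\mathbb C^3\times R^3=R^9$, and

$$g_j=u_j-|x|^2-|z_j|^2,\qquad j=1,2,3.$$

The point $z=0$, $u=\frac16\mathbf 1$ is interior. In a linear relation among active gradients, the $u$-components show that the vector of coefficients is proportional to $u\ge0$. A nontrivial relation of one sign is incompatible with concavity and an interior point. So the Assumption holds.

Near the origin, the face $R$ on which all three constraints are active is a smooth graph over $z$. On it

$$b_j=|x-x'|^2+|z_j-z_j'|^2.$$

Let $\Gamma\subset R$ lie over the curve $z=t\gamma(\theta)$, where $t>0$ is small and

$$\gamma_j(\theta)=\sum_{\nu=1}^3e^{i\nu(\theta-\theta_j)},\qquad \theta_j=2\pi j/3 .$$

This curve is embedded, since $\sum e^{i\theta_j}\gamma_j=3e^{i\theta}$. Let $\xi$ be the tangent vector of $R$ whose $z$-component is $i\gamma'$.

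With $\Delta=\gamma(\theta)-\gamma(\theta_l)$ and $c=\cos(\theta-\theta_l)$, expansion gives

$$3|\Delta_l|^2-|\Delta|^2=12(1-c)\big(1+c+(1+2c)^2\big).$$

The last factor is bounded away from zero, and $|\Delta|^2=O(1-c)$. Hence the Hermitian form $|z|^2-3|z_l|^2$ is at most $-\eta|z|^2$, for some $\eta>0$, on all chords from $\gamma(\theta_l)$. The same bound holds on the complex line spanned by $\gamma'(\theta_l)$.

Let $e_l$ be the $l$-th unit vector and put $\lambda^l=(1+\epsilon)\mathbf 1-3e_l$. Then

$$\sum_j\lambda_j^lb_j=3\epsilon|x-x'|^2+(1+\epsilon)|z-z'|^2-3|z_l-z_l'|^2 .$$

So for a small $\epsilon>0$, independent of $t$, the vector $\lambda^l$ is admissible at the point $x_l$ over $t\gamma(\theta_l)$.

For any regular method, $\sum_lw_j(x_l)\lambda_j^l$ tends to $3\epsilon w_j(0)>0$ as $t\to0$. By Theorem 5, every regular method has a trap on this intersection of three ellipsoids.

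## 6. Concluding Remark

On generic curved feasible sets with corners in dimension at least six, no choice of weights or of a regular vector field makes gradient projection reliable. Dropping the requirement that active constraints stay active is enough, and costs one more linear solve per step.

Our negative results concern continuous trajectories; we have not analysed their Runge–Kutta discretizations. We also leave open which feasible sets in dimensions four and five admit a reliable regular method.
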